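# A $K\log r$ Bandwidth Law for Daisy-Chain and Ring Detection in Large i.i.d. Rayleigh MIMO Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Daisy-chain and ring detectors pass $K$ numbers per link, where $K$ is the number of users, so their bandwidth is usually regarded as independent of the number $r$ of distributed units (DUs). We show that this fails for every detector once bandwidth is counted in bits. We consider one received vector, i.i.d. Rayleigh fading with locally known channels, $N$ antennas and noise variance $\sigma^2>0$. Each of $k$ loops carries $B$ bits per link, and $K,r\to\infty$ with $N/K\to\beta$ and $kB/(K\log_2 r)\to\theta<\infty$. For Gaussian symbols and one loop, the least mean-square error over all detectors tends to $1/(1+\gamma)$, where $\sigma^2\gamma+\ln(1+\gamma)=\beta\min\{\theta,1\}$. A Kaczmarz-type detector approaches this value. For Gaussian symbols and any number of loops, the error is asymptotically at least $1/(1+\beta\min\{\theta,1\}/\sigma^2)$. This is tight as $\beta\to\infty$ for fixed $k$ and $\theta>0$. For equiprobable symbols from a finite constellation and $\theta=0$, no detector is asymptotically better than guessing. The proofs rest on an inequality, with optimal leading constant, for accumulating Gaussian vectors along a chain.**

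***Index Terms*—Distributed detection, massive MIMO, daisy chain, interconnection bandwidth, Fisher information, Kaczmarz method.**

## I. Introduction

A large antenna array produces more data than is convenient to move to one processor. Decentralized architectures therefore divide the array into DUs, each of which keeps its own channel matrix and received samples. The daisy chain [2] is attractive because every DU talks to a single successor, and the vector that it forwards keeps the same length when DUs are added.

In [1], Wang, Pan, Huang, Jin and Caire developed block Kaczmarz detectors with dynamic step-sizes for chains and rings. They measure bandwidth by the size of the conveyed vector, which is $K$ for every $r$. They also argue that many small DUs detect better than a few large ones, at a cost in hardware and latency. This raises the question of how many bits such a chain needs, and what the best detector can do with fewer.

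Some parts of the answer are known. Step-size schedules for noisy Kaczmarz iterations were optimized in [3]. Streaming Bayesian estimation was analyzed in [4] for procedures that retain coordinatewise marginals. For arbitrary algorithms with limited memory, [5] and [6] bound the number of samples needed for high precision in nearly or exactly noiseless regression. The Fisher information of a $B$-bit message was bounded in [7], but in Gaussian models such single-message bounds saturate when $B$ is a constant multiple of $K$.

The closest results concern the computation of sums. Yang, Grover and Kar [8] showed that distortions add along a tree, and obtained rate bounds for Gaussian sums that meet as the distortion vanishes. Braverman, Garg and Woodruff [9] proved that the majority of $r$ random bits requires $\Omega(\log r)$ bits of memory, and also treated many simultaneous copies. This was extended to a constant number of passes in [10]. These works do not determine the error of a MIMO detector, whose distortion does not vanish and whose DUs can cancel interference adaptively.

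The contributions of this paper, all under the model and limit of Section II, are as follows.

- We prove a nonasymptotic accumulation inequality for chains and rings. It says that $b$ nats per link preserve a sum of $T$ Gaussian vectors in at most about $b/\ln T$ complex dimensions (Theorem 1).
- We determine the optimal daisy-chain error for Gaussian symbols at every finite $\theta$, with no restriction on computation (Theorems 2 and 3). A chain with $\theta<1$ performs as if it had $\theta N$ antennas.
- We bound the array gain of a ring by $N\min\{\theta,1\}$. For a fixed number of loops, this gain is attained as $N/K$ grows (Theorem 4).
- We show that finite constellations require $kB=\Omega(K\log r)$ for any nonvanishing advantage over guessing (Theorem 5).

Section II gives the model and two tools. Section III proves the accumulation inequality. Section IV presents the detector, Section V proves its optimality, and Section VI treats rings and finite constellations. Section VII concludes.

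*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Mutual information $I(\cdot\,;\cdot)$ is in nats. A *channel matrix* has $K$ columns and i.i.d. $\mathcal{CN}(0,1/K)$ entries. We use two standard facts about a channel matrix $\mathbf A$ with $d$ rows. If $d\le K$, then $E\|\mathbf A\|^2\le c_0$ for an absolute constant $c_0$. If $d/K\to0$, then $\|\mathbf A\|\to1$ in every $L^p$ with $p<\infty$. The letter $C$ denotes constants depending only on $\sigma$.

## II. Preliminary

### A. Distributed Detection with Finite Bandwidth

The received signal is
$$\mathbf y=\mathbf H\mathbf x+\mathbf n, \tag{1}$$
where $\mathbf H$ is a channel matrix with $N=rq$ rows, $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$, and $\mathbf H,\mathbf x,\mathbf n$ are independent. Except in Section VI-B, $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. DU $j$ knows only its own $q$ rows $(\mathbf H_j,\mathbf y_j)$.

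The DUs act in the order $1,\dots,r$, repeated $k$ times. The daisy chain is the case $k=1$. At each turn, a DU sends $B$ bits to its successor. These bits are an arbitrary measurable function of its data, all messages it has received, and a shared independent random seed. Any exchange of channel information counts toward the $B$ bits. The estimate $\hat{\mathbf x}$ is computed from the seed and the messages sent by DU $r$.

Let $\mathcal E$ be the infimum of $E\|\mathbf x-\hat{\mathbf x}\|^2/K$ over all such detectors. We fix $\sigma>0$ and take the limit
$$K\to\infty,\qquad r\to\infty,\qquad \frac NK\to\beta\in(0,\infty),\qquad \frac{kB}{K\log_2r}\to\theta\in[0,\infty). \tag{2}$$
This covers every DU size from $q=1$ to $q=o(K)$. Write
$$\bar\theta=\min\{\theta,1\},\qquad \Phi(\gamma)=\sigma^2\gamma+\ln(1+\gamma).$$
Our lower bounds are uniform over deterministic detectors, so we fix the seed when proving them.

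Suppose that the ring is cut at some links into arcs, and prescribe the $k$ messages on each cut link. By induction on the turns, these messages occur exactly when every arc, fed its prescribed inputs, produces its prescribed outputs. This gives the usual rectangle property.

**(P)** Given $\mathbf x$ and the messages on the cut links, the data of different arcs are independent. The conditional law of an arc's data depends only on $\mathbf x$ and the messages at its two ends.

### B. Two Information Inequalities

**Lemma 1.** *For a channel matrix $\mathbf A$ and any random variable $Y$,*
$$K\,E\|E[\mathbf A\mid Y]\|_F^2\le I(\mathbf A;Y).$$

*Proof.* Apply the Donsker–Varadhan inequality to a law with mean $\boldsymbol\mu$, using the test function $2K\operatorname{Re}\operatorname{Tr}(\boldsymbol\mu^H\mathbf A)$. The divergence of that law from the law of $\mathbf A$ is at least $2K\|\boldsymbol\mu\|_F^2-K\|\boldsymbol\mu\|_F^2$. Average this bound over the conditional laws given $Y$. □

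Let $\mathbf s=\mathbf H^H\mathbf n/\sigma^2$ be the score of (1). For a function $W$ of $(\mathbf H,\mathbf y)$, define its Fisher information per user and an associated vector by
$$\gamma(W)=\frac1K E\|E[\mathbf s\mid\mathbf x,W]\|^2,\qquad \boldsymbol\psi_W=\mathbf x-E[\mathbf s\mid\mathbf x,W].$$
Since $E[\mathbf s\mid\mathbf x]=\mathbf 0$, we have $E\|\boldsymbol\psi_W\|^2=K(1+\gamma(W))$. The next lemma is the van Trees inequality.

**Lemma 2.** *Every estimate computed from $W$ satisfies $E\|\mathbf x-\hat{\mathbf x}\|^2/K\ge1/(1+\gamma(W))$.*

*Proof.* Given $\mathbf H$, the vectors $\mathbf x-\mathbf s$ and $\mathbf y$ are jointly circular Gaussian and uncorrelated. Hence $E[\mathbf x-\mathbf s\mid\mathbf H,\mathbf y]=\mathbf 0$. For square-integrable $\hat{\mathbf x}$, it follows that
$$E(\mathbf x-\hat{\mathbf x})^H\boldsymbol\psi_W=E(\mathbf x-\hat{\mathbf x})^H(\mathbf x-\mathbf s)=K.$$
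Now apply the Cauchy–Schwarz inequality. □

## III. Accumulation Along a Chain

Let $D_1,\dots,D_T$ be independent, and let $X_0,\dots,X_T$ each take at most $e^b$ values. Assume for every $t$ that:

- **(C1)** $X_t$ is a function of $(X_{t-1},D_t)$.
- **(C2)** $D_{\le t}$ and $D_{>t}$ are independent given $(X_0,X_t)$.

By (P), these conditions hold given $\mathbf x$ along any arc of a ring, with $X_t$ the tuple of messages on a link and $b=kB\ln2$.

Let $\mathbf g_u$ be a centered square-integrable function of $D_u$. Put
$$\mathbf G_t=\sum_{u\le t}\mathbf g_u,\qquad \hat{\mathbf G}_t=E[\mathbf G_t\mid X_0,X_t],$$
$$J_t=E\|\hat{\mathbf G}_t\|^2,\qquad V_\ell(t)=E\|\hat{\mathbf G}_t-\hat{\mathbf G}_{t-\ell}\|^2.$$
All vectors with nonpositive time index are zero. The following lemma is a ring version of distortion accumulation [8].

**Lemma 3.** *For $\ell\ge1$ and $t\le T$,*
$$J_t-J_{t-\ell}=2\operatorname{Re}E(\mathbf G_t-\mathbf G_{t-\ell})^H(\hat{\mathbf G}_t-\hat{\mathbf G}_{t-\ell})-V_\ell(t). \tag{3}$$
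*Consequently,*
$$J_T\le\sum_{u=1}^T E\|E[\mathbf g_u\mid X_0,X_{u-1},X_u]\|^2. \tag{4}$$
*If $E\|\mathbf g_u\|^2\le c$ for all $u$, then also*
$$J_t-J_{t-\ell}\le c\ell,\qquad \sum_{t=1}^T V_\ell(t)\le4cT\ell. \tag{5}$$

*Proof.* Write $\mathbf U=\mathbf G_t-\mathbf G_{t-\ell}$, $\hat{\mathbf U}=\hat{\mathbf G}_t-\hat{\mathbf G}_{t-\ell}$ and
$$e_t=E\|\mathbf G_t-\hat{\mathbf G}_t\|^2=E\|\mathbf G_t\|^2-J_t.$$
By (C2), $\mathbf G_{t-\ell}-\hat{\mathbf G}_{t-\ell}$ is orthogonal to every function of $(X_0,X_{t-\ell},D_{>t-\ell})$. By (C1), $\mathbf U-\hat{\mathbf U}$ is such a function. Therefore
$$e_t-e_{t-\ell}=E\|\mathbf U-\hat{\mathbf U}\|^2,$$
which is also immediate when $t\le\ell$. Independence gives $E\|\mathbf G_t\|^2-E\|\mathbf G_{t-\ell}\|^2=E\|\mathbf U\|^2$, and (3) follows by subtraction.

For (4), take $\ell=1$, replace $\mathbf U$ in (3) by its expectation given $(X_0,X_{t-1},X_t)$, complete the square and sum over $t$. Completing the square directly gives the first part of (5). For the second part, sum $V_\ell(t)\le2c\ell+2(e_t-e_{t-\ell})$ over $t$ and use $e_t\le cT$. □

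As in [9], [10], we compare $J_t$ with the information that a message holds about each earlier input. To obtain the optimal constant, we average (3) over all lags with weights for which the unknown terms $V_\ell(t)$ cancel.

**Theorem 1.** *Assume (C1) and (C2). Suppose that $D_u$ determines a channel matrix $\mathbf A_u$ with at most $K$ rows and a vector $\mathbf v_u$ with $\|\mathbf v_u\|\le\nu$ and $I(\mathbf A_u;\mathbf v_u)\le\eta$. Let $\mathbf g_u=\mathbf A_u^H\mathbf v_u-E\mathbf A_u^H\mathbf v_u$. Then, for every integer $1\le L\le T$,*
$$(\ln L-2)\,J_T\le\nu^2\left[\frac{Tb}K+\frac{2L(T\eta+b)}K+37c_0T\right]. \tag{6}$$
*In particular, if $T\to\infty$, $b/(K\ln T)\to\theta$ and $T\eta=O(K)$, then*
$$J_T\le(\theta+o(1))\,T\nu^2. \tag{7}$$

*Proof.* By scaling, take $\nu=1$, so that (5) holds with $c=c_0$.

Let $\mathbf F$ be a centered function of a random variable $Y$. Then $E\mathbf g_u^H\mathbf F=E\big[\mathbf v_u^HE[\mathbf A_u\mid Y,\mathbf v_u]\,\mathbf F\big]$. Moreover, $I(\mathbf A_u;Y,\mathbf v_u)\le\eta+I(D_u;Y)$. Lemma 1 gives
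$$|E\mathbf g_u^H\mathbf F|^2\le\frac{\eta+I(D_u;Y)}K\,E\|\mathbf F\|^2. \tag{8}$$

Define
$$a_u=\frac{\eta+I(D_u;X_0,D_{<u})}K,\qquad i_{u,t}=\frac{I(D_u;X_t\mid X_0,D_{<u})}K,$$
and set both to zero for $u\le0$. Independence and the chain rule imply
$$\sum_u a_u\le a:=\frac{T\eta+b}K,\qquad \sum_{u\le t}i_{u,t}\le\frac bK. \tag{9}$$

Consider the term $\mathbf g_u$ in (3), where $u=t+1-j$ and $1\le j\le\ell$. Split $\hat{\mathbf G}_t-\hat{\mathbf G}_{t-\ell}$ at time $u-1$. The later part is a function of $(X_0,D_{<u},X_t)$, and the earlier part is a function of $(X_0,D_{<u})$. Applying (8) to both parts yields
$$J_t-J_{t-\ell}\le\Big[2\sum_{j\le\ell}\sqrt{(a_u+i_{u,t})V_j(t)}-V_\ell(t)\Big]+2\sum_{j\le\ell}\sqrt{a_uV_{\ell-j}(u-1)}. \tag{10}$$

Next, set $P_1=1/2$ and $P_{j+1}=P_j-P_j^2$. Use the weights $p_j=P_j^2$ for $j<L$, and $p_L=P_L$. They satisfy
$$\sum_{\ell=j}^Lp_\ell=P_j,\qquad P_j^2\le p_j,\qquad P_j\le\frac1{j+1},\qquad \sum_{j\le L}P_j\ge\ln L-2.$$
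The third relation follows from $1/P_{j+1}\ge1/P_j+1$. The fourth follows by summing $\ln(P_j/P_{j+1})\le P_j+P_j^2$ over $j<L$.

Multiply (10) by $p_\ell$, and sum over $1\le\ell\le L$ and $1\le t\le T$. By (5), the left side becomes
$$\sum_{j\le L}P_jJ_{T+1-j}\ge(\ln L-2)J_T-c_0L. \tag{11}$$
For fixed $t$, the bracket in (10) contributes
$$\sum_{j\le L}\Big[2P_j\sqrt{(a_u+i_{u,t})V_j(t)}-p_jV_j(t)\Big]\le\sum_{j\le L}(a_u+i_{u,t}),$$
because $P_j^2\le p_j$. By (9), the sum of these contributions over $t$ is at most $La+Tb/K$.

For the last term of (10), fix $\ell$ and $j$, and apply Cauchy–Schwarz to the sum over $t$. By (5) and (9), its total contribution is at most
$$2\sum_{\ell\le L}p_\ell\,\ell\sqrt{4c_0aT\ell}\le12\sqrt{c_0TLa}\le36c_0T+La,$$
where we used $\sum_\ell p_\ell\ell^{3/2}\le3\sqrt L$. Together with (11), this proves (6). Taking $L=\lceil T/\ln T\rceil$ gives (7). □

## IV. Kaczmarz-Type Detection with Partial Updates

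A quantity that is rounded at every DU needs about $\log_2r$ bits per complex entry. A quantity that is rounded only a bounded number of times needs far fewer. We therefore keep a coarse estimate of all users and a fine accumulator for a fraction $\tau\in(0,1]$ of them.

Divide the chain into a fixed number $R$ of nearly equal arcs. With $\delta=\beta/R$ and $m_0=1$, set
$$\alpha_a=\frac{m_{a-1}}{\sigma^2+(1+\delta)m_{a-1}},\qquad m_a=m_{a-1}(1-\tau\delta\alpha_a). \tag{12}$$
This schedule has the form of the dynamic step-sizes in [3] and [1].

**Algorithm 1: Partial-update detection on a daisy chain**

Start from $\hat{\mathbf x}=\mathbf 0$. For $a=1,\dots,R$:

1. Use the seed to select $\lceil\tau K\rceil$ users uniformly at random. Let $\mathbf P_a$ be their coordinate projector, and set $\mathbf z=\mathbf 0$.
2. Each DU $j$ of arc $a$ adds $\mathbf P_a\mathbf H_j^H(\mathbf y_j-\mathbf H_j\hat{\mathbf x})$ to $\mathbf z$. It applies unbiased random rounding with mesh $(r\ln r)^{-1/2}$ to the real and imaginary parts, and sends $(\hat{\mathbf x},\mathbf z)$.
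3. Before sending, the last DU of the arc replaces $\hat{\mathbf x}$ by $\hat{\mathbf x}+\alpha_a\mathbf z$, rounded with mesh $1/\ln r$.

If either vector ever has squared norm above $K\ln r$, a failure flag is forwarded and the output is $\mathbf 0$.

**Theorem 2.** *Assume (2) with $k=1$, and let $\tau<\theta$. For large $K$, Algorithm 1 uses at most $B$ bits per link, and its mean-square error per user is at most $m_R+o(1)$. As $R\to\infty$, $m_R\to1/(1+\gamma)$, where $\Phi(\gamma)=\tau\beta$.*

*Proof.* By a volume comparison, a ball of radius $\rho\ge\Delta\sqrt{K'}$ in $\mathbb C^{K'}$ contains at most $(4\pi e\rho^2/(K'\Delta^2))^{K'}$ points of a grid with mesh $\Delta$. Thus $\mathbf z$ takes $\tau K\log_2r+O(K\ln\ln r)$ bits, and $\hat{\mathbf x}$ takes $O(K\ln\ln r)$ bits.

First ignore the failure rule. The error $\mathbf e=\mathbf x-\hat{\mathbf x}$ entering an arc is independent of that arc's channel $\mathbf A$ and noise $\mathbf n'$. If $\mathbf A$ has $\delta'K$ rows, Gaussian fourth moments give, conditionally on $\mathbf e$,
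$$E[\mathbf A^H(\mathbf A\mathbf e+\mathbf n')]_i=\delta'e_i,\qquad \operatorname{Var}[\mathbf A^H(\mathbf A\mathbf e+\mathbf n')]_i=\delta'\Big(\sigma^2+\frac{\|\mathbf e\|^2}K\Big). \tag{13}$$
The fine rounding errors are martingale differences with total second moment $O(K/\ln r)$. The coarse rounding error has squared norm $o(K)$. Hence an incoming mean-square error $m$ per user becomes
$$m-2\tau\delta\alpha_am+\tau\delta\alpha_a^2\big(\sigma^2+(1+\delta)m\big)+o(1).$$
By induction, the error after arc $a$ is $m_a+o(1)$.

Within an arc, $\mathbf z$ is a martingale plus a bounded multiple of $\mathbf P_a\mathbf e$. Doob's inequality gives $E\max\|\mathbf z\|^2=O(K)$, and also $E\|\hat{\mathbf x}\|^2=O(K)$. Failure therefore has probability $O(1/\ln r)$. Since $E\|\mathbf x\|^4=O(K^2)$, it adds $o(1)$ to the error.

Finally, up to $O(\delta^2)$ per step, (12) is Euler's method for $m'=-m^2/(\sigma^2+m)$ on $[0,\tau\beta]$. Along this equation, $\Phi(1/m-1)$ starts at zero and has derivative one. □

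## V. Optimality Among All Daisy-Chain Detectors

Applying Theorem 1 directly to $\mathbf s$ would ignore the cost of interference. To account for it, we split each noise vector into its local estimate and a remainder. The estimate has limited energy, and the messages cannot convey the contribution of the remainder.

### A. Decomposition of the Score

Let $k=1$, $b=B\ln2$ and $p=\lceil\ln^3r\rceil$. Append fewer than $p$ DUs that only forward their input, so that $p$ divides the number of DUs. This does not affect (2). A *block* consists of $p$ consecutive DUs and has $d=pq$ antennas. Then
$$pd/K\to0,\qquad b/(K\sqrt d)\to0. \tag{14}$$
In this section, block $u$ has channel $\mathbf A_u$, noise $\mathbf n_u$, observation $\mathbf y_u$ and outgoing message $M_u$. The message $M_0$ is constant.

Fix $\varepsilon\in(0,1)$. For the analysis only, draw independent $\lambda_u$ uniform on $[0,\varepsilon]$ and $\boldsymbol\zeta_u\sim\mathcal{CN}(\mathbf 0,\mathbf I_d)$. Put
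$$O_u=\big(\mathbf A_u,\ \mathbf y_u,\ \lambda_u,\ \sqrt{\lambda_u}\,\mathbf n_u+\boldsymbol\zeta_u\big).$$
For a tuple $W$ of messages sent before block $u$, define
$$\mathbf v_u(W)=\sigma^{-2}E[\mathbf n_u\mid W,O_u],\qquad f(W)=\frac1dE\|\mathbf v_u(W)\|^2\in[0,\sigma^{-2}].$$
The value $f(W)$ does not depend on which later block $u$ is used. If $W'$ contains $W$, orthogonality gives
$$E\|\mathbf v_u(W')-\mathbf v_u(W)\|^2=d\,\big(f(W')-f(W)\big). \tag{15}$$
By Jensen's inequality, each moment of $\|\mathbf v_u(W)\|/\sqrt d$ is bounded uniformly in $K$ and $W$.

The next lemma is a variant of Zamir's Fisher information inequality [11].

**Lemma 4.** *Let $w(\gamma)=1/\Phi'(\gamma)=\big(\sigma^2+\frac1{1+\gamma}\big)^{-1}$. Uniformly in $W$,*
$$\sqrt{f(W)}\le\sqrt{w(\gamma(W))}+\sqrt\varepsilon+o(1).$$

*Proof.* Drop the index $u$, and let $\mathbf s_-$ be the score of the earlier blocks. Given the channels and $\lambda$, the Gaussian vector
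$$\mathbf x-\mathbf s_--\mathbf A^H(\mathbf n/\sigma^2-\sqrt\lambda\,\boldsymbol\zeta)$$
is uncorrelated with the earlier observations, with $\mathbf y$, and with $\sqrt\lambda\,\mathbf n+\boldsymbol\zeta$. Its mean given $(W,O)$ is therefore zero. Also $E[\mathbf x-\mathbf s_-\mid\mathbf x,W,O]=\boldsymbol\psi_W$, because the blocks are independent given $\mathbf x$. Multiplying by $\mathbf A$, we obtain
$$\mathbf v(W)=E[\mathbf A\boldsymbol\psi_W+\boldsymbol\omega\mid W,O],\qquad \boldsymbol\omega=(\mathbf I-\mathbf A\mathbf A^H)\mathbf n/\sigma^2+\sqrt\lambda\,\mathbf A\mathbf A^H\boldsymbol\zeta.$$
Since $E\mathbf A\mathbf A^H=\mathbf I$ and $E\|\mathbf I-\mathbf A\mathbf A^H\|_F^2=d^2/K$, we have $E\|\boldsymbol\omega\|^2\le(\varepsilon+o(1))d$.

Thus, for any $\alpha\in[0,1]$, $\mathbf v(W)$ is the conditional mean of
$$\alpha\mathbf n/\sigma^2+(1-\alpha)\mathbf A\boldsymbol\psi_W+(1-\alpha)\boldsymbol\omega.$$
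As $\mathbf A$, $\mathbf n$ and $\boldsymbol\psi_W$ are independent, the sum of the first two terms has second moment
$$d\big[\alpha^2/\sigma^2+(1-\alpha)^2(1+\gamma(W))\big].$$
Its minimum over $\alpha$ is $d\,w(\gamma(W))$. Jensen's inequality and the triangle inequality finish the proof. □

**Lemma 5.** *Let $Y$ be a tuple of messages sent before block $u$ that includes $M_{u-1}$. Put $\mathbf e=\mathbf n_u-E[\mathbf n_u\mid Y,O_u]$. For fixed $\varepsilon$, uniformly in $u$ and $Y$,*
$$\Gamma:=E\big\|E[\mathbf A_u^H\mathbf e\mid\mathbf x,Y,M_u]\big\|^2=o(d).$$

*Proof.* Drop the index $u$, and let $\boldsymbol\Sigma=E[\mathbf e\mathbf e^H\mid Y,O]$. We first show that
$$E\operatorname{Tr}\boldsymbol\Sigma^2\le d\sigma^2/\varepsilon. \tag{16}$$
This is the known decorrelating effect of a weak Gaussian observation; see [12].

Let $\boldsymbol\Sigma_\lambda$ be the conditional covariance for a fixed $\lambda\ge0$, and let $\mu(\lambda)=E\operatorname{Tr}\boldsymbol\Sigma_\lambda\le d\sigma^2$. Raising $\lambda$ by $t$ is equivalent to adding an independent observation of $\mathbf n$ with signal-to-noise ratio $t$. Linear estimation from that observation shows that
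$$\mu(\lambda)-\mu(\lambda+t)\ge t\,E\operatorname{Tr}\big[\boldsymbol\Sigma_\lambda^2(\mathbf I+t\boldsymbol\Sigma_\lambda)^{-1}\big].$$
The integral of the left side over $[0,\varepsilon]$ is at most $td\sigma^2$. Dividing by $t\varepsilon$ and letting $t\downarrow0$ proves (16).

Write $\mathbf F(\mathbf x,Y,M)=E[\mathbf A^H\mathbf e\mid\mathbf x,Y,M]$, so that $\Gamma=E\,\mathbf e^H\mathbf A\mathbf F$. Given $(Y,O)$, draw $L=\lceil\sqrt d\rceil$ independent copies $(\mathbf x^l,\mathbf e^l)$ of $(\mathbf x,\mathbf e)$. All copies share the same message $M$, since $(Y,O)$ determines it. Let $\mathbf F^l=\mathbf F(\mathbf x^l,Y,M)$, and let $\tilde{\mathbf e}^l$ be $\mathbf e^l$ plus independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ noise.

For $\mathbf Q=\sum_l\tilde{\mathbf e}^l(\mathbf F^l)^H$, we have $E\operatorname{Tr}(\mathbf Q^H\mathbf A)=L\Gamma$. By Lemma 1,
$$L^2\Gamma^2\le E\|\mathbf Q\|_F^2\cdot I(\mathbf A;\mathbf Q)/K. \tag{17}$$

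Since $\mathbf A$ is independent of $Y$ and the copies are conditionally independent,
$$I(\mathbf A;\mathbf Q)\le b+L\big[I(O;\mathbf x\mid Y)+I(O;\tilde{\mathbf e}\mid\mathbf x,Y)\big]\le b+CLd. \tag{18}$$
For the last step, note that, given $(\mathbf A,\lambda)$, the observation $O$ is equivalent to the pair $\mathbf A\mathbf x+\mathbf n$ and $\boldsymbol\zeta-\sqrt\lambda\mathbf A\mathbf x$. The Gaussian capacity bound makes the first information term at most $d(\sigma^{-2}+\varepsilon)$. It makes the second at most $E\|\mathbf e\|^2\le d\sigma^2$.

Both $E\|\tilde{\mathbf e}\|^4$ and $E\|\mathbf F\|^4$ are at most $Cd^2$. In the expansion of $E\|\mathbf Q\|_F^2$, each diagonal term is thus at most $Cd^2$. In each off-diagonal term the added noise averages out. Since $E|(\mathbf e^1)^H\mathbf e^2|^2=E\operatorname{Tr}\boldsymbol\Sigma^2$, Cauchy–Schwarz and (16) bound such a term by $Cd^{3/2}/\sqrt\varepsilon$. Hence $E\|\mathbf Q\|_F^2\le CLd^2/\sqrt\varepsilon$.

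Substituting this and (18) into (17) gives
$$\Big(\frac\Gamma d\Big)^2\le\frac C{\sqrt\varepsilon}\Big(\frac b{K\sqrt d}+\frac dK\Big),$$
which tends to zero by (14). □

### B. The Optimal Error

**Theorem 3.** *For Gaussian symbols and $k=1$, in the limit (2),*
$$\mathcal E\longrightarrow\frac1{1+\gamma^\star},\qquad\text{where}\qquad \sigma^2\gamma^\star+\ln(1+\gamma^\star)=\beta\min\{\theta,1\}. \tag{19}$$

*Proof.* The upper bound follows from Theorem 2 with $R\to\infty$ and $\tau\uparrow\bar\theta$. When $\theta=0$, use $\hat{\mathbf x}=\mathbf 0$. We prove the lower bound in four steps.

*Step 1: Choice of arcs.* Let $t_0=0$, and let $W_0$ be constant. Given $t_a$ and $W_a$, let $t_{a+1}$ be the first nonfinal block $u>t_a$ with
$$f(W_a,M_u)>f(W_a)+\varepsilon.$$
If there is none, take the final block and stop. In either case, put $W_{a+1}=(W_a,M_{t_{a+1}})$. The cut points are deterministic, and there are at most $1+1/(\varepsilon\sigma^2)$ arcs.

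Fix the arc $t_a<u\le t_{a+1}$, and let $N_a$ be its number of antennas. Write $\gamma_a=\gamma(W_a)$, $f=f(W_a)$ and $\mathbf v_u=\mathbf v_u(W_a)$. The map
$$\Pi\mathbf U=E[\mathbf U\mid\mathbf x,W_{a+1}]-E[\mathbf U\mid\mathbf x,W_a]$$
is an orthogonal projection in $L^2$. It annihilates the scores of blocks outside the arc, because those blocks are independent of the arc given $(\mathbf x,W_a)$. With $\mathbf h_u=\mathbf A_u^H(\mathbf n_u/\sigma^2-\mathbf v_u)$, we therefore have
$$K(\gamma_{a+1}-\gamma_a)=E\|\Pi\mathbf s\|^2=E\Big\|\Pi\sum_u\mathbf A_u^H\mathbf v_u+\Pi\sum_u\mathbf h_u\Big\|^2. \tag{20}$$
Here and below, sums run over the arc. Given $(\mathbf x,W_a)$, its blocks and their auxiliary variables are i.i.d., and its incoming message is constant. Section III thus applies conditionally.

*Step 2: The remainder.* With $Y=(W_a,M_{u-1})$, write
$$\mathbf h_u=\mathbf A_u^H\big(\mathbf n_u/\sigma^2-\mathbf v_u(Y)\big)+\mathbf A_u^H\big(\mathbf v_u(Y)-\mathbf v_u\big).$$
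Lemma 5 controls the conditional mean of the first term. The second term has second moment at most $(\varepsilon+o(1))d$, by (15), the choice of the cuts, and $\|\mathbf A_u\|\to1$. Centering can only reduce second moments, so (4) gives
$$E\Big\|\Pi\sum_u\mathbf h_u\Big\|^2\le\sum_uE\big\|E[\mathbf h_u\mid\mathbf x,W_a,M_{u-1},M_u]\big\|^2\le(\varepsilon+o(1))N_a. \tag{21}$$

*Step 3: The estimated part.* We claim that
$$\Big(E\Big\|\Pi\sum_u\mathbf A_u^H\mathbf v_u\Big\|^2\Big)^{1/2}\le\big(\sqrt{\bar\theta}+\varepsilon\big)\sqrt{fN_a}+o(\sqrt K). \tag{22}$$
By conditional independence, the square of the left side is at most $\sum_uE\|\mathbf A_u^H\mathbf v_u\|^2\le(f+o(1))N_a$. This proves (22) if $\theta\ge1$, or if the arc has fewer than $r/\ln r$ DUs.

Otherwise, collect the blocks into $T$ consecutive groups of $p$ blocks, the last of which may be incomplete. Then $\ln T/\ln r\to1$. Condition on $(\mathbf x,W_a)$ and set
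$$\nu^2=p\,E[\|\mathbf v_u\|^2\mid\mathbf x,W_a],\qquad\text{so that}\qquad E\nu^2=pdf.$$

For a complete group, stack its matrices into $\mathbf A$ and its vectors $\mathbf v_u$ into $\mathbf v$. Take a fixed $\varepsilon$-net of the unit sphere of $\mathbb C^{pd}$ with at most $(3/\varepsilon)^{2pd}$ points. Scale it by $\nu$, and let $\mathbf v^\circ$ be its point nearest to $\mathbf v$. Then
$$\|\mathbf v-\mathbf v^\circ\|\le\big|\|\mathbf v\|-\nu\big|+\varepsilon\nu.$$
Conditional independence within the group gives
$$E(\|\mathbf v\|-\nu)^4\le E(\|\mathbf v\|^2-\nu^2)^2\le Cpd^2.$$
Since $p\to\infty$ and $\|\mathbf A\|\to1$, it follows that $E\|\mathbf A^H(\mathbf v-\mathbf v^\circ)\|^2\le(\varepsilon^2f+o(1))pd$.

For an incomplete group take $\mathbf v^\circ=\mathbf 0$, at a cost of $O(pd)=o(K)$ in second moment. The groups are conditionally independent. Hence replacing every $\mathbf v$ by $\mathbf v^\circ$ changes the left side of (22) by at most $\varepsilon\sqrt{fN_a}+o(\sqrt K)$.

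Theorem 1 applies conditionally to the pairs $(\mathbf A,\mathbf v^\circ)$, with $\eta=2pd\ln(3/\varepsilon)$ and $T\eta=O(K)$. It gives the bound $(\theta+o(1))T\nu^2$, where $o(1)$ does not depend on the conditioning. The expectation of this bound is $\theta fN_a+o(K)$, which proves (22).

*Step 4: Summation.* Combining (20)–(22) with Lemma 4 yields
$$0\le\gamma_{a+1}-\gamma_a\le\frac{N_a}K\big(\bar\theta\,w(\gamma_a)+C\sqrt\varepsilon\big)+o(1).$$
The function $\Phi$ is concave, and $\Phi'=1/w\le1+\sigma^2$. Therefore
$$\Phi(\gamma_{a+1})-\Phi(\gamma_a)\le\frac{N_a}K\big(\bar\theta+C\sqrt\varepsilon\big)+o(1).$$
Sum over the boundedly many arcs, starting from $\gamma_0=0$. The final tuple $W$ contains the last message and satisfies $\Phi(\gamma(W))\le\beta(\bar\theta+C\sqrt\varepsilon)+o(1)$. Apply Lemma 2, let $K\to\infty$, and then let $\varepsilon\downarrow0$. □

By (19), the limiting error decreases strictly with bandwidth until the links carry $\frac12\log_2r$ bits per real dimension of $\mathbf x$. It is constant for larger finite $\theta$. Below the threshold, antennas and bandwidth enter only through the product $\beta\theta$. Dividing a fixed array into more DUs at a fixed link budget thus reduces its effective size in proportion to $1/\log r$.

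## VI. Extensions to Rings and Finite Constellations

### A. Multiple Iteration Loops

In the lower bounds of this section, $k$ may depend on $K$.

**Lemma 6.** *Assume (2). Consider an arc containing at least a fixed positive fraction of the DUs, possibly the whole ring. Let $N'$ be its number of antennas, $\mathbf s'$ its score, and $X,X'$ the message tuples at its ends. Uniformly in the value of $\mathbf x$,*
$$E\big[\|E[\mathbf s'\mid\mathbf x,X,X']\|^2\,\big|\,\mathbf x\big]\le(\bar\theta+o(1))N'/\sigma^2.$$

*Proof.* Since $E\|\mathbf s'\|^2=N'/\sigma^2$, it suffices to prove the bound with $\theta$ in place of $\bar\theta$. Divide the arc into blocks of $p=\lceil\ln^3r\rceil$ DUs and $d=pq$ antennas.

In each complete block, replace $\mathbf n_u$ by $\mathbf v_u=\nu\mathbf n_u/\|\mathbf n_u\|$, where $\nu=\sigma\sqrt d$. Then
$$E\|\mathbf A_u^H(\mathbf n_u-\mathbf v_u)\|^2=E(\|\mathbf n_u\|-\nu)^2\le\operatorname{Var}(\|\mathbf n_u\|^2)/\nu^2=\sigma^2.$$
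In an incomplete block, take $\mathbf v_u=\mathbf 0$. The total replacement error has second moment at most $\sigma^2(N'/d+d)=o(N')$. Now apply (7) given $\mathbf x$, with $\eta=0$ and $b=kB\ln2$, and divide by $\sigma^4$. □

**Theorem 4.** *For Gaussian symbols, in the limit (2),*
$$\liminf\mathcal E\ge\frac1{1+\beta\bar\theta/\sigma^2}. \tag{23}$$
*If $k$ is fixed and $\theta>0$, then*
$$\limsup\mathcal E\le(1+\epsilon_\beta)\frac{\sigma^2}{\beta\bar\theta}, \tag{24}$$
*where $\epsilon_\beta\to0$ as $\beta\to\infty$ with $k,\theta,\sigma$ fixed.*

*Proof.* Lemma 6 for the whole ring, together with Lemma 2, gives (23).

For (24), let $\beta>1$ and fix a positive rational $\tau=c/R$ with $k\tau<\bar\theta$. In the first loop, run Algorithm 1 on the first $(\sqrt\beta+o(1))K$ antennas. By Theorem 2, with sufficiently many arcs, it produces an estimate $\hat{\mathbf x}_0$ whose asymptotic error bound $m$ tends to zero as $\beta\to\infty$. Keep this estimate in all subsequent messages.

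Divide the remaining DUs into $R$ nearly equal arcs, and the users into $R$ nearly equal groups. In loop $l$, arc $a$ accumulates $\mathbf H_j^H(\mathbf y_j-\mathbf H_j\hat{\mathbf x}_0)$ for the groups
$$a+(l-1)c+1,\ \dots,\ a+lc\pmod R.$$
At the end of the arc, the result is added to a coarsely rounded total. Rounding and failure are handled as in Theorem 2. Each message takes $(\tau+o(1))K\log_2r\le B$ bits.

After $k$ loops, every user has been served by exactly $kc$ distinct arcs. These have $(\delta'+o(1))K$ antennas in total, where $\delta'=k\tau(\beta-\sqrt\beta)$. Add the total, divided by $\delta'$, to $\hat{\mathbf x}_0$. By (13), the resulting error is at most $(\sigma^2+m)/\delta'+o(1)$. Let $\beta\to\infty$, and then let $k\tau\uparrow\bar\theta$. □

With a fixed word length, so that $B=O(K)$, the ring therefore needs $\Omega(\log r)$ loops for any nonvanishing improvement over the estimate $\hat{\mathbf x}=\mathbf 0$. The agreement of (23) and (24) also shows that the leading constant in (7) cannot be reduced.

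### B. Finite Constellations

Lemma 2 does not apply to discrete symbols. We use instead an inequality of Jayram [13], which was applied to distributed estimation in [14]. Consider a randomized protocol among $R=2^j$ parties, each holding one input bit. Let $P_{\mathcal A}$ be the law of the transcript when exactly the parties in $\mathcal A$ hold a one. Then
$$\sum_{a=1}^R\big\|\sqrt{P_{\{a\}}}-\sqrt{P_\emptyset}\big\|^2\ge\prod_{l=1}^j(1-2^{-l})\cdot\big\|\sqrt{P_{\{1,\dots,R\}}}-\sqrt{P_\emptyset}\big\|^2. \tag{25}$$
The product exceeds $1/4$.

**Theorem 5.** *Let $\mathbf x$ be uniform on $\mathcal X^K$, where $\mathcal X\subset\mathbb C$ is a fixed finite constellation of diameter $D$. In the limit (2), every sequence of detectors satisfies*
$$\limsup\frac1K\sum_{i=1}^K\Pr(\hat x_i=x_i)\le\frac1{|\mathcal X|}+\frac{6D\sqrt{\beta\theta}}\sigma.$$

*Proof.* Cut the ring into $R=2^j$ nearly equal arcs, with one cut after DU $r$. Let $W$ consist of all messages on the cut links. Fix $\mathbf x$, a user $i$ and another value $x_i+c\in\mathcal X$. Let $P_{\mathcal A}$ be the law of $W$ when the data of the arcs in $\mathcal A$ are generated with $x_i+c$ in place of $x_i$. These laws are of the kind covered by (25).

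Let $\mathbf h$ be column $i$ of the channel of arc $a$, and let $s_{a,i}$ be entry $i$ of that arc's score. The likelihood ratio for changing the data of arc $a$ is
$$\Lambda=e^{\xi-V/2},\qquad \xi=2\operatorname{Re}(\bar c\,s_{a,i}),\qquad V=2|c|^2\|\mathbf h\|^2/\sigma^2.$$
Under the unchanged law and given $\mathbf h$, $\xi$ is a centered real Gaussian with variance $V$. Since $\|\mathbf h\|^2$ is a normalized Gamma variable tending to $\beta/R$,
$$E(\Lambda-1-\xi)^2=E(e^V-1-V)=O(R^{-2})+o(1).$$
Using $|\sqrt z-1|\le|z-1|$, we obtain
$$\big\|\sqrt{P_{\{a\}}}-\sqrt{P_\emptyset}\big\|^2\le E\big(E[\Lambda\mid W]-1\big)^2\le8D^2E\big|E[s_{a,i}\mid W]\big|^2+O(R^{-2})+o(1).$$

Sum over $a$, apply (25), and average over $i$. By (P) and Lemma 6, the average of $\|\sqrt{P_{\{1,\dots,R\}}}-\sqrt{P_\emptyset}\|^2$ is at most
$$32D^2\beta\theta/\sigma^2+O(1/R)+o(1),$$
uniformly in $\mathbf x$ and in the replacement symbols. The average total variation distance is at most the square root of this quantity.

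If the data are generated with an independent uniform symbol in place of $x_i$, the decision equals $x_i$ with probability at most $1/|\mathcal X|$. The true success probability exceeds this by at most the expected total variation distance. Let $K\to\infty$ and then $R\to\infty$, and use $\sqrt{32}<6$. □

## VII. Conclusion

For large i.i.d. Rayleigh systems with local channel knowledge, the bandwidth scale of a chain of $r$ DUs is $K\log_2r$ bits per link. For Gaussian symbols and one loop, (19) gives the optimal error at every finite multiple of this scale. A Kaczmarz-type detector that updates part of the users approaches that error. For rings, the same scale governs the total number of bits that cross a link over all loops.

The ring bounds are shown to match only as $N/K$ grows, and the optimal error rate for finite constellations remains open. The results are asymptotic, and Algorithm 1 has an overhead of $O(K\log\log r)$ bits that matters in short chains. The model also excludes spreading the cost of channel exchange over a long coherence block.
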